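# A short complexity proof for regularized first-order methods in unconstrained and convexly constrained low order-value optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Álvarez, Birgin, and Martínez gave two regularized first-order methods for low order-value optimization, one without constraints and one for a closed convex feasible set. They proved that both reach a strongly critical point with precision $\epsilon$ in $O(\epsilon^{-2})$ iterations and evaluations. The assumptions are that the functions are continuously differentiable, that a quadratic upper bound holds at the trial points, and that the objective is bounded below. We give one short proof for both methods under the same assumptions. It compares the model value of the accepted step with that of one other feasible step. No formula or lower bound for the step is needed, and neither is the monotonicity lemma for projections. The constant in each iteration bound is reduced by at least the factor used to increase the regularization parameter.

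**Keywords:** Low order-value optimization, regularized models, convex constraints, Cauchy decrease, complexity.

**Mathematics Subject Classification:** 90C30, 65K05, 90C60.

## 1 Introduction

Given functions $f_1,\dots,f_m$ and an integer $1\le q\le m$, low order-value optimization (LOVO) asks for a point at which the sum of the $q$ smallest function values is as small as possible. The problem was introduced in [2]. When the $f_i$ are squared residuals, it amounts to least squares fitting with $m-q$ observations discarded as outliers.

The first worst-case complexity analysis for LOVO is due to Álvarez, Birgin, and Martínez [1]. Their main result [1, Thms. 3.3 and 4.3] is an $O(\epsilon^{-2})$ bound for two regularized methods. It assumes continuously differentiable functions, a quadratic upper bound at the trial points, and an objective that is bounded below. Later, Schwertner and Sobral [9] analyzed a derivative-free trust-region method and bounded the work needed for approximate weak criticality. Subgradient methods for upper-$C^2$ functions, which include minima of finitely many $C^2$ functions, are studied in [3, 7]. Those works concern other algorithms, and we know of no other proof of the result of [1].

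The proof in [1] is elementary, and it works by showing that the step is long whenever the current point is far from critical. This requires a separate argument for each method. Without constraints, it uses the linear system that defines the step. With constraints, it writes the step as a projection and compares projections with different step sizes. That comparison rests on the monotonicity in $t$ of $\|P_\Omega(x-tg)-x\|$ and $\|P_\Omega(x-tg)-x\|/t$, and is quoted from [6, Ex. 3.2.16] (see also [8, Lem. 2.1]).

In this paper we show that the lower bound on the step can be omitted. The descent test already forces the objective to decrease by a fixed fraction of the model decrease, and one trial value of the model bounds the model decrease from below. This gives a single inequality for both methods, under the assumptions of [1]. The complexity bounds, with smaller constants, and the asymptotic results of [1] follow from it directly.

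The ingredients are classical. Majorizing the objective by an active function goes back to [2], and our bound on the regularization parameter is obtained as in [1]. Testing the model along a gradient direction is the Cauchy decrease argument of trust-region theory [5]. Its closest use that we know is [8, Prop. 4.2], where a quadratic model is tested at a multiple of a projected gradient direction within a line-search method for smooth problems. Our contribution is to combine this comparison with the descent test of [1] so that it replaces both step-length analyses.

Section 2 fixes the problem and the notions of criticality. Section 3 states an algorithm that contains both methods and gives the whole proof. Section 4 recovers the statements of [1], and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. $P_\Omega$ is the Euclidean projection onto $\Omega$.

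## 2 Problem definition and preliminaries

Let $\Omega\subseteq\mathbb{R}^n$ be nonempty, closed, and convex, possibly equal to $\mathbb{R}^n$.

**Assumption A1.** *Each of $f_1,\dots,f_m$ is continuously differentiable on an open set containing $\Omega$.*

Let $F_1,\dots,F_r$ be the $r=\binom mq$ sums of $q$ of these functions with distinct indices. The sum of the $q$ smallest values at $x$ is $F_{\min}(x)=\min_i F_i(x)$, so the LOVO problem is

$$\text{Minimize } F_{\min}(x) \text{ subject to } x\in\Omega. \tag{1}$$

For $x\in\Omega$, put

$$I_{\min}(x)=\{i \mid F_i(x)=F_{\min}(x)\}, \qquad p_i(x)=P_\Omega(x-\nabla F_i(x))-x .$$

If $\Omega=\mathbb{R}^n$, then $p_i(x)=-\nabla F_i(x)$. As in [1, 2], $x$ is *weakly critical* if $p_i(x)=0$ for some $i\in I_{\min}(x)$. It is *strongly critical with precision* $\epsilon$ if $\|p_i(x)\|\le\epsilon$ for every $i\in I_{\min}(x)$.

We will use the standard inequality [4, Lem. 2.1]

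$$g^Tp\le-\|p\|^2, \qquad\text{where } g=\nabla F_i(x),\quad p=p_i(x). \tag{2}$$

To verify it, note that $x+tp\in\Omega$ for $t\in[0,1]$. The squared distance $\|g+tp\|^2$ from this point to $x-g$ is smallest at $t=1$. Hence its derivative there, $2(g+p)^Tp$, is nonpositive.

## 3 Regularized first-order method and its complexity

The two methods of [1] are instances of the following algorithm.

**Algorithm 3.1:** The data are $\sigma_{\min}>0$, $\theta\in(0,1]$, $M\ge0$, $\gamma>1$, $\alpha>0$, and $x^0\in\Omega$. Set $k\leftarrow0$.

**Step 1.** Pick $\nu_k\in I_{\min}(x^k)$ with $\|p_{\nu_k}(x^k)\|\ge\theta\max_{i\in I_{\min}(x^k)}\|p_i(x^k)\|$. Write $g^k=\nabla F_{\nu_k}(x^k)$ and $p^k=p_{\nu_k}(x^k)$. Stop if $p^k=0$. Otherwise pick $\sigma\in\{0,\sigma_{\min}\}$, with $\sigma=\sigma_{\min}$ if $M=0$.

**Step 2.** Pick a symmetric positive semidefinite matrix $B$ such that $\|B\|\le M$ and $B+\sigma I$ is positive definite. Let $s$ be the minimizer of

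$$Q(d)=(g^k)^Td+\tfrac12\,d^T(B+\sigma I)\,d \quad\text{subject to } x^k+d\in\Omega. \tag{3}$$

**Step 3.** Test whether

$$F_{\min}(x^k)-F_{\min}(x^k+s)\ge\alpha\|s\|^2. \tag{4}$$

If the test fails, set $\sigma\leftarrow\max\{\sigma_{\min},\gamma\sigma\}$ and return to Step 2.

**Step 4.** Set $x^{k+1}=x^k+s$ and $k\leftarrow k+1$, and return to Step 1.

**Remark.** The unconstrained method [1, Alg. 3.1] has $\Omega=\mathbb{R}^n$, positive definite $B$, and initial value $\sigma=0$. The constrained method [1, Alg. 4.1] has $M=0$, so that $B=0$ and the initial value is $\sigma=\sigma_{\min}$.

The next assumption is [1, Assumptions A2 and A4]. It holds, for example, if every $\nabla F_i$ is $L$-Lipschitz on $\Omega$.

**Assumption A2.** *There is $L>0$ such that, at every iteration $k$, each step $s$ computed at Step 2 satisfies*

$$F_{\nu_k}(x^k+s)\le F_{\nu_k}(x^k)+(g^k)^Ts+\tfrac L2\|s\|^2. \tag{5}$$

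Define $\sigma_{\max}=\max\{\sigma_{\min},\gamma(2\alpha+L)\}$ and

$$\Lambda=\begin{cases}M+\sigma_{\max}&\text{if }\Omega=\mathbb{R}^n,\\ \max\{1,M+\sigma_{\max}\}&\text{otherwise,}\end{cases}\qquad\quad C=\frac{(2\alpha+L)\,\Lambda}{\alpha}. \tag{6}$$

**Theorem 3.1.** *Let Assumptions A1 and A2 hold, and suppose that the algorithm does not stop at $x^k$. Then iteration $k$ ends after trying at most $\lfloor\log_\gamma(\sigma_{\max}/\sigma_{\min})\rfloor+1$ positive values of $\sigma$, and*

$$\|p^k\|^2\le C\,\bigl[F_{\min}(x^k)-F_{\min}(x^{k+1})\bigr]. \tag{7}$$

*Proof.* For a trial step $s$, let $D=F_{\min}(x^k)-F_{\min}(x^k+s)$. We have $F_{\min}\le F_{\nu_k}$, with equality at $x^k$. Thus (5) and the positive semidefiniteness of $B$ give

$$D\;\ge\;-(g^k)^Ts-\frac L2\|s\|^2\;\ge\;-Q(s)+\frac{\sigma-L}{2}\|s\|^2. \tag{8}$$

Since $Q(s)\le Q(0)=0$, the test (4) is passed whenever $\sigma\ge2\alpha+L$. Hence $\sigma$ never exceeds $\sigma_{\max}$. Its positive values are $\sigma_{\min},\gamma\sigma_{\min},\gamma^2\sigma_{\min},\dots$, which proves the first claim.

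Now let $s$ be the accepted step. The step $p^k/\Lambda$ is feasible in (3), because $\Lambda\ge1$ or $\Omega=\mathbb{R}^n$. Therefore

$$\frac{\|p^k\|^2}{2\Lambda}\;\le\;-Q\Bigl(\frac{p^k}{\Lambda}\Bigr)\;\le\;-Q(s)\;\le\;D+\frac L2\|s\|^2\;\le\;\Bigl(1+\frac{L}{2\alpha}\Bigr)D .$$

The first inequality follows from (2) and $\|B+\sigma I\|\le\Lambda$, the second from the minimality of $s$, the third from (8), and the fourth from (4). Multiplying by $2\Lambda$ gives (7). □

Summing (7) yields the main result.

**Theorem 3.2.** *Let Assumptions A1 and A2 hold, and let $F_{\min}\ge F_{\rm low}$ on $\Omega$ for some $F_{\rm low}\in\mathbb{R}$. For $\epsilon>0$, put*

$$N=\left\lfloor C\,\frac{F_{\min}(x^0)-F_{\rm low}}{\theta^2\epsilon^2}\right\rfloor. \tag{9}$$

*Then $\|p^k\|>\theta\epsilon$ for at most $N$ indices $k$, and some iterate $x^k$ with $k\le N$ is strongly critical with precision $\epsilon$.*

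*Proof.* By (7), $\sum_k\|p^k\|^2\le C\,(F_{\min}(x^0)-F_{\rm low})$, so at most $N$ terms exceed $\theta^2\epsilon^2$. Hence $\|p^k\|\le\theta\epsilon$ for some $k\le N$. (If the algorithm stops before $x^N$, take its last iterate.) By Step 1, $\|p_i(x^k)\|\le\epsilon$ for every $i\in I_{\min}(x^k)$. □

**Remark.** Each value of $\sigma$ costs one evaluation of $F_{\min}$. By Theorem 3.1, an iteration therefore uses at most $\lfloor\log_\gamma(\sigma_{\max}/\sigma_{\min})\rfloor+2$ evaluations, and this bound drops by one if it starts from $\sigma=\sigma_{\min}$. The point in Theorem 3.2 is thus found with $O(\epsilon^{-2})$ evaluations.

Inequality (7) also gives the asymptotic result, for which no lower bound on $F_{\min}$ is assumed.

**Theorem 3.3.** *Let Assumptions A1 and A2 hold. Suppose that $x^k\to x^*$ along an infinite index set $K$ on which $\nu_k=i$. Then $p^k\to0$, $i\in I_{\min}(x^*)$, and $p_i(x^*)=0$. In particular, every limit point of the iterates is weakly critical.*

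*Proof.* The sequence $\{F_{\min}(x^k)\}$ is nonincreasing and, by continuity, tends to $F_{\min}(x^*)$ along $K$. So it converges, and $p^k\to0$ by (7). Now pass to the limit along $K$ in $F_i(x^k)=F_{\min}(x^k)$ and in $p_i(x^k)=p^k$. For the last claim, note that $\nu_k$ takes finitely many values, so every convergent subsequence has a further subsequence on which it is constant. □

## 4 The unconstrained and the constrained case

It remains to compare constants. Since $\gamma(2\alpha+L)\le\sigma_{\max}\le\Lambda$, definition (6) gives

$$C\le\frac{\Lambda^2}{\gamma\,\alpha}. \tag{10}$$

For the unconstrained method, $\Lambda=M+\sigma_{\max}$ and $\|p_i(x)\|=\|\nabla F_i(x)\|$. The bound in [1, Thms. 3.2 and 3.3] is (9) with $C$ replaced by $(M+\sigma_{\max})^2/\alpha$.

For the constrained method, $M=0$ and $\Lambda\le\max\{1,\sigma_{\max}\}$. The bound in [1, Thm. 4.3] is (9) with $C$ replaced by $\max\{1,\sigma_{\max}^2\}/\alpha$.

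In both cases, [1] counts the iterations $0,\dots,N$ as $N+1$ iterations. By (10), Theorem 3.2 implies both bounds, with a constant smaller by a factor of at least $\gamma$. The dependence on $M$ is now linear instead of quadratic. The evaluation counts per iteration are those of [1], and Theorem 3.3 contains [1, Thms. 3.4 and 4.4].

## 5 Conclusions

Under the assumptions of [1], the complexity and the asymptotic behavior of both LOVO methods follow from inequality (7). Its proof uses the minimality of the step only through the comparisons $Q(s)\le Q(0)$ and $Q(s)\le Q(p^k/\Lambda)$. For this reason it also covers nonzero matrices $B$ in the presence of constraints. It remains valid, still under Assumptions A1 and A2, if Step 2 returns any feasible step with $Q(s)\le Q(tp^k)$ for all $t\in[0,1]$, or for all $t\ge0$ when $\Omega=\mathbb{R}^n$. We do not address the question raised in [1] of a method that has both a complexity bound and strongly critical limit points.
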